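\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\Emin}{\underline{\mathcal E}}
\newcommand{\Emax}{\overline{\mathcal E}}

\title{A short convergence proof for kinetic based optimization\\ with genetic dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Albi, Ferrarese and Totzeck for the mean-field model of kinetic based optimization with leaders and followers. The argument follows only the mean and the variance of the whole population, to which the exchange of labels does not contribute, and it never differentiates the objective function. As a result, the theorem extends to Lipschitz objectives and to state-dependent transition rates, under a weaker condition on the initial data. We also correct two misprints in the original statement and show that both corrections are needed.
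\end{abstract}

\noindent\textbf{Key words.} Global optimization; Consensus-based optimization; Leader-follower dynamics; Mean-field equations; Moment estimates.

\section{Introduction}

Consensus-based optimization (CBO) searches for the global minimum of a non-convex function with a swarm of agents, which drift toward a weighted mean of their positions and are perturbed by noise \cite{pinnau}. The classical mean-field analysis \cite{cctt,cjlz} shows that the variance of the swarm decays while the integral of the Gibbs weight stays above half of its initial value. It was adapted to kinetic based optimization (KBO) in \cite{bbp}. For a single species, a different approach based on the distance to the minimizer was developed in \cite{fkr}.

Albi, Ferrarese and Totzeck \cite{aft} introduced a genetic variant of KBO, called GKBO, in which the agents switch between the roles of leader and follower. Their main result \cite[Proposition~2]{aft} states that the mean of a well-prepared population converges to a point where the objective is close to its minimum. The proof estimates the variance of each species and the distance between the two centres of mass. It then differentiates the integral of the Gibbs weight along the flow and integrates the resulting bounds in time. We know of no other proof. The later works \cite{ft} and \cite{bp} concern a localized version of the algorithm and a different kinetic model of genetic algorithms, respectively.

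Our aim is to prove this result with much less computation. Three observations make this possible. First, the transition terms cancel in the equation for the whole population, and completing one square gives an inequality for its variance. Second, the only error term in this inequality is the square of a covariance. This covariance has two elementary bounds, and their product is small enough. Third, the weight is Lipschitz, so the means and variances at two times already control the change of its integral. No evolution equation for this integral is needed.

Several ingredients are borrowed. The continuity argument with threshold one half comes from the classical analysis \cite{cctt,cjlz}. The equation for the mean appears in \cite{aft}, and we derive it again. The one-species counterpart of our variance inequality can be found in \cite[Section~2.1]{fkr}. The work closest in method is that of Gerber, Hoffmann, Kim and Vaes \cite{ghkv}, who treat the weighted mean as a perturbation of the ordinary mean in order to prove propagation of chaos for CBO. Up to the constant, the first bound in \eqref{eq:two} below is a special case of their stability estimate \cite[(2.7)]{ghkv}. The second is a classical inequality of Gr\"uss type. No result from these papers is assumed in the proof.

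The paper is organized as follows. Section~\ref{sec:model} recalls the mean-field model. Section~\ref{sec:conv} contains the moment estimates and the convergence proof, and then recovers the theorem in the form given in \cite{aft}. Section~\ref{sec:concl} concludes.

\section{The mean-field GKBO equation}\label{sec:model}

Let $\E\colon\R^d\to\R$ be continuous and bounded, with infimum $\Emin$ and supremum $\Emax$, and let $\alpha>0$. We denote by $f_0(x,t)$ and $f_1(x,t)$ the densities of followers and leaders. Their masses are $\rho_0$ and $\rho_1$, with $\rho_0+\rho_1=1$, and their centres of mass are $M_\lambda=\rho_\lambda^{-1}\int xf_\lambda\,dx$. The whole population $g=f_0+f_1$ has mean and variance
\[
m(t)=\int x\,g\,dx,\qquad W(t)=\int|x-m(t)|^2g\,dx .
\]
The normalized Gibbs weight, its integral and the weighted mean are
\[
\omega(x)=e^{-\alpha(\E(x)-\Emin)}\in(0,1],\qquad Z(t)=\int\omega\,g\,dx\in(0,1],\qquad \hat x(t)=\frac1{Z(t)}\int x\,\omega\,g\,dx .
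\]
As in the convergence analysis of \cite{aft}, the two species have the same drift parameter $\nu_F=\nu_L=:\nu>0$. The mean-field system \cite[(3.8)]{aft} then reads
\begin{equation}\label{eq:pde}
\begin{aligned}
\partial_tf_0&=\mathcal T-\nu\,\nabla\cdot\big[(M_1-x)f_0\big]+\frac{\sigma_F^2}{2}\sum_{j=1}^d\partial_j^2\big[D_{jj}^2f_0\big],\\
\partial_tf_1&=-\mathcal T-\frac{\nu}{\rho_1}\nabla\cdot\big[(\hat x-x)f_1\big],
\end{aligned}
\end{equation}
where $\mathcal T=\pi_{LF}f_1-\pi_{FL}f_0$ describes the exchange of labels. The rates $\pi_{LF},\pi_{FL}$ are bounded and may depend on $x$, $t$ and the solution. The diffusion is either isotropic, $D_{jj}=|\hat x-x|$, or anisotropic, $D_{jj}=(\hat x-x)_j$. Thus $\sum_jD_{jj}^2=k|\hat x-x|^2$, with $k=d$ and $k=1$ respectively.

Like those of \cite{aft}, our statements concern any given global solution. By a solution we mean a nonnegative distributional solution, possibly measure-valued, such that $\rho_1(t)>0$ and $t\mapsto\int\phi f_\lambda\,dx$ is continuous on $[0,\infty)$ for every continuous $\phi$ of at most quadratic growth. Adding the two equations removes $\mathcal T$ and gives
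\begin{equation}\label{eq:weak}
\frac{d}{dt}\int\phi\,g\,dx=\nu\int(M_1-x)\cdot\nabla\phi\,f_0\,dx+\frac{\nu}{\rho_1}\int(\hat x-x)\cdot\nabla\phi\,f_1\,dx+\frac{\sigma_F^2}{2}\sum_{j=1}^d\int D_{jj}^2\,\partial_j^2\phi\,f_0\,dx .
\end{equation}
By a cutoff and dominated convergence, \eqref{eq:weak} holds for all polynomials $\phi$ of degree at most two. We use nothing else about the dynamics.

\section{Moment estimates and convergence to the global minimum}\label{sec:conv}

\subsection{Evolution of the mean and of the variance}

Both moments are driven by the difference $\hat x-m$.

\begin{proposition}\label{prop:moments}
Every solution of \eqref{eq:pde} satisfies
\begin{align}
m'&=\nu(\hat x-m),\label{eq:m}\\
W'&\le-(2\nu-k\sigma_F^2)\,W+\Big(\frac\nu2+k\sigma_F^2\Big)|\hat x-m|^2,\label{eq:W}\\
Z\,|\hat x-m|&\le\sqrt W\,\Big(\int(\omega-c)^2g\,dx\Big)^{1/2}\qquad\text{for all }c\in\R.\label{eq:cov}
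\end{align}
\end{proposition}

\begin{proof}
Fix a time and choose the origin so that $m=0$ at that time. Then $\int xf_0\,dx=-\rho_1M_1$ and $W=e_0+e_1$, where $e_\lambda=\int|x|^2f_\lambda\,dx$. Testing \eqref{eq:weak} with $\phi=x$ gives
\[
m'=\nu(\rho_0M_1+\rho_1M_1)+\nu(\hat x-M_1)=\nu\hat x,
\]
which is \eqref{eq:m}. Since $(|m|^2)'=0$ at this time, testing with $\phi=|x|^2$ gives
\[
W'=-2\nu\big(\rho_1|M_1|^2+e_0\big)+2\nu\Big(\hat x\cdot M_1-\frac{e_1}{\rho_1}\Big)+k\sigma_F^2\int|\hat x-x|^2f_0\,dx .
\]
The last integral is at most $W+|\hat x|^2$, because $f_0\le g$. By Jensen's inequality, $e_1/\rho_1=e_1+\rho_0e_1/\rho_1\ge e_1+\rho_0|M_1|^2$. Therefore
\[
W'\le-2\nu W+2\nu\big(\hat x\cdot M_1-|M_1|^2\big)+k\sigma_F^2\big(W+|\hat x|^2\big),
\]
and \eqref{eq:W} follows from $\hat x\cdot M_1-|M_1|^2\le|\hat x|^2/4$. Finally, $Z\hat x=\int x\,(\omega-c)\,g\,dx$, so \eqref{eq:cov} is the Cauchy--Schwarz inequality.
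\end{proof}

\subsection{Convergence to the global minimum}

Following \cite{aft}, we set
\[
\tilde\sigma=k\sigma_F^2\,e^{\alpha(\Emax-\Emin)},\qquad M_\alpha(0)=\int e^{-\alpha\E(x)}g(x,0)\,dx,\qquad r(\alpha)=-\frac1\alpha\log M_\alpha(0)-\Emin .
\]
Note that $M_\alpha(0)=e^{-\alpha\Emin}Z(0)$ and $r(\alpha)=-\frac1\alpha\log Z(0)$.

\begin{proposition}\label{prop:conv}
Let $\E$ be bounded and Lipschitz with constant $c_1$. Suppose that
\begin{equation}\label{eq:hyp}
2\nu>\tilde\sigma\qquad\text{and}\qquad\alpha c_1\sqrt{W(0)}<\tfrac15Z(0)^2 .
\end{equation}
Then $W(t)\le W(0)\,e^{-(\nu-k\sigma_F^2/2)t}$, the mean $m(t)$ converges to some $\tilde x\in\R^d$ as $t\to\infty$, and
\begin{equation}\label{eq:main}
\E(\tilde x)\le\Emin+r(\alpha)+\frac{\log2}{\alpha}.
\end{equation}
If the support of $g(\cdot,0)$ contains a global minimizer of $\E$, then $r(\alpha)\to0$ as $\alpha\to\infty$.
\end{proposition}

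\begin{proof}
Put $L=\alpha c_1$ and $\eta=1-k\sigma_F^2/(2\nu)$. The weight $\omega$ is $L$-Lipschitz, and $2\nu>\tilde\sigma$ gives $1-\eta<\omega\le1$. In particular $\eta>0$. Taking first $c=\omega(m)$ and then $c=1-\eta/2$ in \eqref{eq:cov}, we obtain
\begin{equation}\label{eq:two}
|\hat x-m|\le\frac{LW}{Z},\qquad|\hat x-m|\le\frac{\eta\sqrt W}{2Z}.
\end{equation}
Let $[0,T)$ be the largest interval on which
\begin{equation}\label{eq:boot}
Z(t)>\tfrac12Z(0)\qquad\text{and}\qquad L\sqrt{W(t)}<\tfrac15Z(0)^2 .
\end{equation}
By \eqref{eq:hyp} and continuity, $T>0$. On $[0,T)$, the product of the two bounds in \eqref{eq:two} gives $|\hat x-m|^2\le\frac25\eta W$. Since $\frac\nu2+k\sigma_F^2\le\frac52\nu$, inequality \eqref{eq:W} yields $W'\le-2\nu\eta W+\nu\eta W$. Hence
\begin{equation}\label{eq:decay}
W(t)\le W(0)\,e^{-\nu\eta t}\qquad\text{for }t<T.
\end{equation}
By \eqref{eq:m} and the second bound in \eqref{eq:two}, it follows that
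\begin{equation}\label{eq:length}
\int_0^T|m'|\,dt\le\frac{\nu\eta\sqrt{W(0)}}{Z(0)}\int_0^\infty e^{-\nu\eta t/2}\,dt=\frac{2\sqrt{W(0)}}{Z(0)}.
\end{equation}
Next, $Z(t)-Z(0)=\iint(\omega(x)-\omega(y))\,g(x,t)\,g(y,0)\,dx\,dy$. For $t<T$, Jensen's inequality and $Z(0)\le1$ therefore give
\begin{equation}\label{eq:Z}
|Z(t)-Z(0)|^2\le L^2\big(W(t)+W(0)+|m(t)-m(0)|^2\big)\le\frac{6L^2W(0)}{Z(0)^2}\le\frac6{25}Z(0)^2 .
\end{equation}
If $T$ were finite, \eqref{eq:decay} and \eqref{eq:Z} would extend to $t=T$. As $\frac6{25}<\frac14$, both strict inequalities in \eqref{eq:boot} would then hold at $T$ and slightly beyond, a contradiction. Thus $T=\infty$, and by \eqref{eq:length} the mean has a limit $\tilde x$.

Since $|Z(t)-\omega(m(t))|\le L\sqrt{W(t)}\to0$, we conclude that $\omega(\tilde x)\ge\frac12Z(0)$. Taking logarithms gives \eqref{eq:main}.

The last assertion is the Laplace principle. For $\delta>0$, the open set $\{\E<\Emin+\delta\}$ has initial mass $p_\delta>0$, so $0\le r(\alpha)\le\delta-\frac1\alpha\log p_\delta$. Let $\alpha\to\infty$ and then $\delta\to0$.
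\end{proof}

It remains to check that the hypotheses of \cite{aft} imply \eqref{eq:hyp}. They are expressed through
\[
V(t)=\sum_{\lambda\in\{0,1\}}\int|x-M_\lambda|^2f_\lambda\,dx,\qquad\gamma_m=|M_0(0)-M_1(0)|^2,
\]
which are related to $W$ by the usual decomposition of the variance,
\begin{equation}\label{eq:split}
W=V+\rho_0\rho_1|M_0-M_1|^2 .
\end{equation}
The following is \cite[Proposition~2]{aft}, with two misprints corrected as explained in Remark~\ref{rem:misprints}.

\begin{corollary}\label{cor:aft}
Let the transition rates be constant, let $\rho_0,\rho_1>0$ be at equilibrium, and let $\nu>\max\{\tilde\sigma/2,\rho_1/2\}$. Let $\E\in C^2(\R^d)$ be bounded, with $\Emin>0$, $|\nabla\E|\le c_1$ and $|\Delta\E|\le c_2$, and let its minimizer lie in the support of $g(\cdot,0)$. Suppose that $\mu\le\frac34M_\alpha(0)^2$, where
\begin{equation}\label{eq:mu}
\begin{aligned}
\mu={}&2\alpha e^{-\alpha\Emin}\Big[\sqrt2\,c_1\Big(\nu+\frac\nu{\rho_1}\Big)+c_2\sigma_F^2k\Big]\\
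&\times\max\Big\{\frac{V(0)}{\mathcal C_v}+\gamma_m\Big(\frac{\mathcal C_v^0}{\mathcal C_v^2}+\frac{\rho_0\rho_1}{2\nu}\Big),\ \frac{2\sqrt{V(0)}}{\mathcal C_v}+\frac{4\mathcal C^*}{\mathcal C_v}+\frac{\sqrt{\rho_0\rho_1\gamma_m}}{\nu}\Big\}
\end{aligned}
\end{equation}
and
\[
\mathcal C_v=2\nu-\tilde\sigma,\qquad\mathcal C_v^0=\tilde\sigma\rho_0\rho_1-\pi_{LF}\rho_1-\pi_{FL}\rho_0,\qquad\mathcal C^*=\max_{t\ge0}e^{-\mathcal C_vt/4}\sqrt{\mathcal C_v^0\gamma_mt}.
\]
(If $\mathcal C_v^0\gamma_m<0$, this formula for $\mathcal C^*$ is undefined and we set $\mathcal C^*=0$.) Then $m(t)$ converges to a point $\tilde x$ satisfying \eqref{eq:main}, and $r(\alpha)\to0$ as $\alpha\to\infty$. Moreover, $V(t)$ and $|M_0(t)-M_1(t)|$ tend to zero exponentially fast.
\end{corollary}

\begin{proof}
The square bracket in \eqref{eq:mu} is at least $2\sqrt2\,c_1\nu$. By $0<\mathcal C_v\le2\nu$, $\mathcal C^*\ge0$ and \eqref{eq:split}, the second entry of the maximum is at least $\sqrt{W(0)}/\nu$. Hence
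\[
4\sqrt2\,\alpha c_1e^{-\alpha\Emin}\sqrt{W(0)}\le\mu\le\tfrac34e^{-2\alpha\Emin}Z(0)^2 .
\]
Since $\Emin>0$ and $\frac{3}{16\sqrt2}<\frac15$, this implies \eqref{eq:hyp}. Now apply Proposition~\ref{prop:conv} and \eqref{eq:split}.
\end{proof}

This completes the proof of the theorem. The remarks below are not used in it.

\begin{remark}\label{rem:misprints}
In two places Corollary~\ref{cor:aft} follows the proof in \cite{aft} rather than the statement printed there.

(i) In \cite[(4.40)]{aft}, \eqref{eq:main} is printed as an equality, while the proof ends with the inequality. Equality is impossible, since \eqref{eq:Z} gives $\omega(\tilde x)\ge(1-\sqrt6/5)Z(0)>\frac12Z(0)$.

(ii) In \cite[(4.39)]{aft}, the term $2\sqrt{V(0)}/\mathcal C_v$ of \eqref{eq:mu} is printed as $2V(0)/\mathcal C_v$. The square root is present in the estimate that produces this term in the proof. Without it the statement is false, as the following example shows.

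Take $d=\alpha=\nu=\pi_{LF}=\pi_{FL}=1$. Let $h$ be an even probability density with variance $1$ and compact support in $\{|x|>\frac9{10}\}$. Choose a smooth $\psi\colon\R\to[\frac25,1]$ which equals $\frac25$ on $[-\frac9{10},\frac9{10}]$ and outside a bounded set, exceeds $\frac45$ on the support of $h$, and equals $1$ at exactly one point, lying in that support. For $0<\varepsilon\le\frac16$, set
\[
\sigma_F=\varepsilon,\qquad\E(x)=1-\log\psi(x/\varepsilon),\qquad f_0(x,0)=f_1(x,0)=\frac{h(x/\varepsilon)}{2\varepsilon}.
\]
Then $m(0)=0$, $\gamma_m=0$, $V(0)=W(0)=\varepsilon^2$, $\mathcal C_v\ge1$, $c_1=O(\varepsilon^{-1})$ and $c_2=O(\varepsilon^{-2})$. The printed $\mu$ is thus $O(\varepsilon)$, whereas $M_\alpha(0)$ does not depend on $\varepsilon$. So all printed hypotheses hold for small $\varepsilon$.

On the other hand, \eqref{eq:cov} with $c=\frac7{10}$ and $Z\ge\frac25$ gives $|\hat x-m|\le\frac34\sqrt W$. Then \eqref{eq:W} gives $W'\le-\frac53W$, and \eqref{eq:m} gives $|m(t)|\le\frac34\cdot\frac65\,\varepsilon=\frac9{10}\varepsilon$ for all $t$. Hence $\omega(\tilde x)=\frac25<\frac12Z(0)$, and \eqref{eq:main} fails.
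\end{remark}

\begin{remark}
We add three observations on the scope of the result.
\begin{itemize}
\item Proposition~\ref{prop:conv} needs neither second derivatives of $\E$, nor the condition $\nu>\rho_1/2$, nor masses at equilibrium. It applies to \eqref{eq:pde} with state-dependent rates, such as those of the weighted and mixed strategies of \cite[Section~2.2]{aft}.
\item The proof in \cite{aft} passes through an auxiliary concentration result for general initial data \cite[Corollary~1]{aft}, which imposes a further condition on the rates. Its proof uses the inequality $\hat x\ge e^{\alpha(\Emin-\Emax)}m$ \cite[(4.29)]{aft}, which fails when $d=1$ and $\hat x<m=0$. We neither use nor assert that auxiliary result.
\item Like the hypothesis of \cite{aft}, condition \eqref{eq:hyp} requires more concentrated initial data as $\alpha$ grows. See \cite[Section~2.1]{fkr} for a discussion of this feature of variance-based results.
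\end{itemize}
\end{remark}

\section{Conclusion}\label{sec:concl}

The convergence theorem for the mean-field GKBO model follows from testing the equation for the whole population with $x$ and $|x|^2$, one covariance estimate and one continuity argument. The separate evolution of the two species and the evolution of the integral of the Gibbs weight can both be left out. This is why the result holds for Lipschitz objectives and does not depend on how the leaders are selected.

\end{document}
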